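\documentclass{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Esp}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof of the Dimension-free Concentration Bounds on Hankel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral algorithms learn a distribution over strings from an empirical Hankel matrix, and their error is governed by the distance from this matrix to its mean. Denis, Gybels and Habrard bounded that distance independently of the size of the matrix, in the standard, prefix and factor cases. Their proof uses a matrix Bernstein inequality that rests on Lieb's concavity theorem. We prove the three bounds from scratch by one short argument, which multiplies out a matrix power and applies the Cauchy--Schwarz inequality to each term. The thresholds are unchanged, and the failure probability drops from $2t/(e^t-t-1)$ to $2e^{-t}$. In the standard case, we also show that a few lines based on McDiarmid's inequality give the original bound without its $1/N$ term.
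\end{abstract}

\section{Introduction}

Weighted automata are a common model for probability distributions over strings. Spectral methods \citep{HKZ09,BDR09} estimate such a model from a sample $S$ of $N$ strings drawn from a target $p$. They arrange the observed frequencies in a Hankel matrix $H_S^{U,V}$, indexed by two sets of strings $U$ and $V$, and compute its singular vectors. The analysis of these methods requires a bound on the spectral distance from $H_S^{U,V}$ to its mean $H_p^{U,V}$.

\citet{DGH14,DGH16} showed that one bound serves for all $U$ and $V$, finite or not. If $S_p^{(2)}$ denotes one plus the mean length of a string, then for all $t>0$,
\begin{equation}\label{eq:dgh}
\Pr\left[\|H_S^{U,V}-H_p^{U,V}\|_2>\sqrt{\frac{2S_p^{(2)}t}{N}}+\frac{2t}{3N}\right]\le\frac{2t}{e^t-t-1}.
\end{equation}
They extended this result, with the same right-hand side, to matrices that count the prefixes or the factors of the observed strings with geometric weights. In each case, they pass to a symmetric dilation, estimate the covariances between entries, and apply the matrix Bernstein inequality of \citet{HKZ11}. The difficulty lies in that inequality, whose proof follows \citet{Tropp12} in using the concavity theorem of \citet{Lieb73}.

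The inequality has since been refined by \citet{Minsker17} and by \citet{MR26}. The latter work gives the most direct route to the three bounds that we know in the literature, with failure probability $4e^{-t}$ when applied to the dilation. Its Bernstein bound still depends on Lieb's theorem. Bernstein's inequality in Hilbert spaces has a far lighter proof \citep{Pinelis94}, but its boundedness hypothesis fails here: the full Hankel matrix of a single string $w$ has Frobenius norm $\sqrt{|w|+1}$.

Our main contribution is a proof of all three bounds that quotes no concentration inequality. It starts from the observation that the variance parameter in each bound dominates the \emph{sum of the variances of all the entries}. We may therefore measure the variance in Frobenius norm, and keep the spectral norm for the size of the summands. With this choice of norms, the order of the factors in a matrix product does not affect our estimate of its trace, and a term-by-term expansion is enough. Lieb's theorem, the matrix logarithm, the dilation and the covariance estimates all disappear. The induction follows the pattern of \citet{Pinelis94}, and the potential function is a rectangular version of the one used by \citet{MR26}. What we add is the direct estimate of Lemma~\ref{l:step}, which makes that induction work for that potential.

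A second, independent argument treats \eqref{eq:dgh} alone. It is shorter still if McDiarmid's inequality is taken for granted, and it shows that the term $2t/(3N)$ can be deleted.

Section~\ref{s:prelim} fixes the notation. Section~\ref{s:bounds} contains the complete proof for the standard, prefix and factor cases. Section~\ref{s:short} gives the second argument, and Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

\subsection{Matrix Norms}

The spectral norm $\|A\|_2$ of a real matrix $A$ is its largest singular value, and the Frobenius norm $\|A\|_F$ is the Euclidean norm of its entries. Both are invariant under transposition, and
\begin{equation}\label{eq:norms}
\begin{gathered}
\|AB\|_2\le\|A\|_2\|B\|_2,\qquad \|AB\|_F\le\|A\|_F\|B\|_2,\\
|\tr(AB)|\le\|A\|_F\|B\|_F.
\end{gathered}
\end{equation}
The second inequality is the first one applied to each row of $A$, and the third is the Cauchy--Schwarz inequality. The spectral norm of an infinite matrix is the supremum of the spectral norms of its finite submatrices.

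\subsection{Stochastic Languages and Hankel Matrices}

We keep the notation of \citet{DGH14}. Let $\Sigma^*$ be the set of strings over a finite alphabet $\Sigma$, let $\epsilon$ be the empty string, and let $|w|$ be the length of $w$. A \emph{series} is a real function on $\Sigma^*$. For a nonnegative series $r$, put
$$S_r^{(1)}=\sum_{w\in\Sigma^*}r(w),\qquad
S_r^{(2)}=\sum_{u,v\in\Sigma^*}r(uv)=\sum_{w\in\Sigma^*}(|w|+1)r(w).$$
Throughout, $p$ is a \emph{stochastic language}, that is, a probability distribution on $\Sigma^*$. The random string $\xi$ has law $p$, and the sample $S=(\xi_1,\dots,\xi_N)$ consists of independent copies of $\xi$. The original statements assume that $p$ is rational, which makes the sums appearing in the bounds finite. We do not need this assumption, since a bound with an infinite threshold holds trivially.

Fix $U,V\subseteq\Sigma^*$. The \emph{Hankel matrix} of a series $r$ is given by $H_r^{U,V}[u,v]=r(uv)$ for $(u,v)\in U\times V$. For a string $w$, we put $H_w^{U,V}[u,v]=\mathbf 1_{uv=w}$, and $H_S^{U,V}=\frac1N\sum_iH_{\xi_i}^{U,V}$.

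It suffices to prove our bounds for finite $U$ and $V$. Indeed, if finite sets $U_n,V_n$ increase to $U,V$, then for any random matrix $A$ and any threshold $\tau$, the event $\{\|A^{U,V}\|_2>\tau\}$ is the increasing union of the events $\{\|A^{U_n,V_n}\|_2>\tau\}$. In the proofs, all matrices are thus finite and we omit the superscripts.

Each row and each column of $H_w$ contains at most one $1$, so $\|H_w\|_2\le1$. Since $H_r=\sum_wr(w)H_w$, every nonnegative series $r$ satisfies
\begin{equation}\label{eq:l1}
\|H_r\|_2\le S_r^{(1)}.
\end{equation}

\section{Concentration Bounds for Hankel Matrices}\label{s:bounds}

Theorems~\ref{t:standard}, \ref{t:prefix} and~\ref{t:factor} below bound the probabilities of exactly the same events as Theorems~3, 4 and~5 in the arXiv version of \citet{DGH14}. To compare the right-hand sides, note that $1-(1+t)e^{-t}=\int_0^tse^{-s}ds\le t/e$, that is,
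\begin{equation}\label{eq:compare}
2e\cdot e^{-t}\le\frac{2t}{e^t-t-1}\qquad\text{for all }t>0.
\end{equation}
A failure probability of $2e^{-t}$ therefore implies the original statements.

We begin with a general inequality. For a matrix $A$ with singular values $s_1,s_2,\dots$, let
$$\Phi(A)=1+\sum_i(\cosh s_i-1)=1+\sum_{k\ge1}\frac{\tr\,(AA^T)^k}{(2k)!}.$$
Whatever the dimensions, $\Phi(0)=1$ and $\Phi(A)\ge\cosh\|A\|_2\ge\frac12e^{\|A\|_2}$.

\begin{lemma}\label{l:step}
Let $A$ be a fixed matrix, and let $Z$ be a random matrix of the same size with $\Esp Z=0$ and $\|Z\|_2\le c<3$ almost surely. Then
$$\Esp\,\Phi(A+Z)\le\left(1+\frac{\Esp\|Z\|_F^2}{2(1-c/3)}\right)\Phi(A).$$
\end{lemma}

\begin{proof}
Let $a=\|A\|_2$. Multiply out $\big((A+Z)(A+Z)^T\big)^k$. For $j+m=2k$, there are $\frac{(2k)!}{j!\,m!}$ products in which $j$ factors are $Z$ or $Z^T$ and $m$ factors are $A$ or $A^T$. The product with $j=0$ is $(AA^T)^k$, and those with $j=1$ have mean zero.

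If $j\ge2$, a cyclic shift, which preserves the trace, brings the product to the form $Z'PZ''Q$. Here $Z',Z''\in\{Z,Z^T\}$, and $P,Q$ are the possibly empty products of the remaining factors. By~\eqref{eq:norms},
$$|\tr(Z'PZ''Q)|\le\|Z'P\|_F\|Z''Q\|_F\le\|Z\|_F^2\,c^{j-2}a^m.$$
Taking expectations, dividing by $(2k)!$ and summing over $k$ gives
$$\Esp\,\Phi(A+Z)\le\Phi(A)+\Esp\|Z\|_F^2\sum_{j\ge2}\frac{c^{j-2}}{j!}\sum_{\substack{m\ge0\\ j+m\text{ even}}}\frac{a^m}{m!}.$$
The inner sum is $\cosh a$ or $\sinh a$, hence at most $\Phi(A)$. Finally, $j!\ge2\cdot3^{j-2}$ gives $\sum_{j\ge2}c^{j-2}/j!\le\frac1{2(1-c/3)}$.
\end{proof}

The usual Chernoff argument turns this into a tail bound.

\begin{theorem}\label{t:bernstein}
Let $b,\sigma>0$, and let $Z_1,\dots,Z_N$ be independent random matrices of the same size with $\Esp Z_i=0$, $\|Z_i\|_2\le b$ almost surely, and $\Esp\|Z_i\|_F^2\le\sigma^2$. For all $t>0$,
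$$\Pr\left[\Big\|\frac1N\sum_{i=1}^NZ_i\Big\|_2>\sqrt{\frac{2\sigma^2t}{N}}+\frac{bt}{3N}\right]\le2e^{-t}.$$
\end{theorem}

\begin{proof}
Put $Y=\sum_iZ_i$, $q=\sqrt{N\sigma^2/(2t)}$ and $\lambda=1/(q+b/3)$, so that $1-\lambda b/3=\lambda q>0$. Apply Lemma~\ref{l:step} with $c=\lambda b$ to each $\lambda Z_i$ in turn, conditionally on the preceding ones:
$$\tfrac12\,\Esp\,e^{\lambda\|Y\|_2}\le\Esp\,\Phi(\lambda Y)\le\left(1+\frac{\lambda^2\sigma^2}{2\lambda q}\right)^N=\left(1+\frac{\lambda qt}{N}\right)^N\le e^{\lambda qt}.$$
By Markov's inequality, $\Pr[\|Y\|_2>qt+t/\lambda]\le2e^{-t}$. This is the claim, because $qt+t/\lambda=2qt+bt/3=\sqrt{2N\sigma^2t}+bt/3$.
\end{proof}

In each of the three cases, an observed string $w$ contributes the Hankel matrix of some series $f_w$. The next lemma supplies $b$ and $\sigma$ for all of them.

\begin{lemma}\label{l:param}
For each string $w$, let $f_w$ be a series with $0\le f_w\le K$ and $\sum_zf_w(z)\le L$. Let $r=\Esp f_\xi$ and $Z=H_{f_\xi}-H_r$. Then
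$$\Esp Z=0,\qquad\|Z\|_2\le L+S_r^{(1)},\qquad\Esp\|Z\|_F^2\le KS_r^{(2)}.$$
\end{lemma}

\begin{proof}
The first claim holds by linearity and the second by~\eqref{eq:l1}. For the third, $\operatorname{Var}f_\xi(z)\le\Esp[f_\xi(z)^2]\le Kr(z)$, so
\begin{equation}\label{eq:var}
\Esp\|Z\|_F^2=\sum_{u\in U,\,v\in V}\operatorname{Var}f_\xi(uv)\le K\sum_{u\in U,\,v\in V}r(uv),
\end{equation}
which is at most $KS_r^{(2)}$.
\end{proof}

\subsection{Bound for the Standard Hankel Matrix}

\begin{theorem}\label{t:standard}
For every stochastic language $p$, all $U,V\subseteq\Sigma^*$ and all $t>0$,
$$\Pr\left[\|H_S^{U,V}-H_p^{U,V}\|_2>\sqrt{\frac{2S_p^{(2)}t}{N}}+\frac{2t}{3N}\right]\le2e^{-t}.$$
\end{theorem}

\begin{proof}
Take $f_w(z)=\mathbf 1_{z=w}$ in Lemma~\ref{l:param}. Then $r=p$ and $K=L=S_p^{(1)}=1$, so Theorem~\ref{t:bernstein} applies with $b=2$ and $\sigma^2=S_p^{(2)}$.
\end{proof}

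\citet{DGH14} also use a version adapted to small $U$ and $V$, in which $S_r^{(2)}$ is replaced by the sum of $r(uv)$ over $U\times V$. It follows from~\eqref{eq:var}, here and in the next two cases.

\subsection{Bound for the Prefix Hankel Matrix}

For $0\le\eta\le1$, with the convention $0^0=1$, define
$$\overline f_w(z)=\sum_{y\in\Sigma^*}\eta^{|y|}\mathbf 1_{w=zy},\qquad
\overline p_\eta(z)=\Esp\overline f_\xi(z)=\sum_{y\in\Sigma^*}\eta^{|y|}p(zy).$$
Let $\overline H_{\eta,S}^{U,V}$ be the Hankel matrix of $\frac1N\sum_i\overline f_{\xi_i}$.

\begin{theorem}\label{t:prefix}
For every stochastic language $p$, all $U,V\subseteq\Sigma^*$, $0\le\eta<1$ and $t>0$, with probability at least $1-2e^{-t}$,
$$\|\overline H_{\eta,S}^{U,V}-H_{\overline p_\eta}^{U,V}\|_2\le\sqrt{\frac{2S_{\overline p_\eta}^{(2)}t}{N}}+\frac{t}{3N}\left[\frac1{1-\eta}+S_{\overline p_\eta}^{(1)}\right].$$
\end{theorem}

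\begin{proof}
The nonzero values of $\overline f_w$ are among $1,\eta,\eta^2,\dots$, each taken at most once. Apply Lemma~\ref{l:param} with $K=1$ and $L=(1-\eta)^{-1}$, and then Theorem~\ref{t:bernstein}.
\end{proof}

The original variant for bounded $U$ and $V$ follows too. Suppose that all strings in $U\cup V$ have length at most $l$. Then $H_{\overline f_w}$ has at most one nonzero entry for each pair of lengths $(|u|,|v|)$, so $\|H_{\overline f_w}\|_2\le\|H_{\overline f_w}\|_F\le l+1$. Hence $(1-\eta)^{-1}$ may be replaced by $l+1$, and $\eta=1$ is then allowed.

\subsection{Bound for the Factor Hankel Matrix}

For $0\le\eta<1$, define
$$\widehat f_w(z)=\sum_{x,y\in\Sigma^*}\eta^{|xy|}\mathbf 1_{w=xzy},\qquad
\widehat p_\eta(z)=\Esp\widehat f_\xi(z)=\sum_{x,y\in\Sigma^*}\eta^{|xy|}p(xzy).$$
Let $\widehat H_{\eta,S}^{U,V}$ be the Hankel matrix of $\frac1N\sum_i\widehat f_{\xi_i}$. Following \citet{DGH14}, put $K_\eta=1$ if $\eta\le1/e$, and $K_\eta=(-e\eta\ln\eta)^{-1}$ otherwise. The two counting estimates in the next proof are also theirs.

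\begin{theorem}\label{t:factor}
For every stochastic language $p$, all $U,V\subseteq\Sigma^*$, $0\le\eta<1$ and $t>0$, with probability at least $1-2e^{-t}$,
$$\|\widehat H_{\eta,S}^{U,V}-H_{\widehat p_\eta}^{U,V}\|_2\le\sqrt{\frac{2K_\eta S_{\widehat p_\eta}^{(2)}t}{N}}+\frac{t}{3N}\left[\frac1{(1-\eta)^2}+S_{\widehat p_\eta}^{(1)}\right].$$
\end{theorem}

\begin{proof}
A factorization $w=xzy$ is determined by $|x|$ and $|y|$, so $\sum_z\widehat f_w(z)\le(1-\eta)^{-2}$. A factor $z$ of length $|w|-n$ occurs at most $n+1$ times in $w$, so
$$\widehat f_w(z)\le(n+1)\eta^n\le K_\eta.$$
The last step uses $n+1\le e^n$ if $\eta\le1/e$, and otherwise $se^{-s}\le1/e$ with $s=-(n+1)\ln\eta$. Apply Lemma~\ref{l:param} with $K=K_\eta$ and $L=(1-\eta)^{-2}$, and then Theorem~\ref{t:bernstein}.
\end{proof}

\section{A Shortcut in the Standard Case}\label{s:short}

The three bounds are now proved. For~\eqref{eq:dgh} alone, one can instead use the scalar inequality of \citet{McDiarmid89}. It states that if a function $g$ of $N$ independent variables changes by at most $c$ whenever one variable is changed, then $\Pr[g>\Esp g+c\sqrt{Ns/2}]\le e^{-s}$ for all $s>0$.

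\citet{HKZ09} combine this inequality with a second moment estimate to control empirical frequencies, and \citet{BM17} follow a related plan for Hankel matrices built from dependent data. Here we take differences in spectral norm and the second moment in Frobenius norm. Centering that moment at $H_\epsilon$ gives the constant in~\eqref{eq:dgh} for every $p$.

\begin{theorem}\label{t:short}
For every stochastic language $p$, all $U,V\subseteq\Sigma^*$ and all $t>0$,
$$\Pr\left[\|H_S^{U,V}-H_p^{U,V}\|_2>\sqrt{\frac{2S_p^{(2)}t}{N}}\right]\le e^{3/2-t}\le\frac{2t}{e^t-t-1}.$$
\end{theorem}

\begin{proof}
The second inequality follows from~\eqref{eq:compare} and $\sqrt e<2$. For the first, we may assume $t>3/2$. Let $g=\|H_S-H_p\|_2$ and $\ell=\Esp|\xi|=S_p^{(2)}-1$. For $w\ne\epsilon$, the matrix $H_w-H_\epsilon$ has at most $|w|+2\le3|w|$ nonzero entries, all equal to $\pm1$. Since the mean minimizes the expected squared distance,
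$$(\Esp g)^2\le\Esp\|H_S-H_p\|_F^2=\frac{\Esp\|H_\xi-H_p\|_F^2}{N}\le\frac{\Esp\|H_\xi-H_\epsilon\|_F^2}{N}\le\frac{3\ell}{N}.$$
Changing one string of $S$ changes $g$ by at most $2/N$, because $\|H_w\|_2\le1$. By McDiarmid's inequality with $s=t-3/2$ and then Cauchy--Schwarz, with probability at least $1-e^{3/2-t}$,
\[
\sqrt N\,g\le\sqrt{3\ell}+\sqrt{2t-3}\le\sqrt{\ell+1}\,\sqrt{2t}=\sqrt{2S_p^{(2)}t}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{s:concl}

The dimension-free bounds for standard, prefix and factor Hankel matrices come from two facts: each observation has bounded spectral norm, and the variances of its entries have a finite sum. One power series expansion converts these facts into the three bounds, with a smaller failure probability. At confidence $95\%$, for instance, one may take $t=\ln40\approx3.69$ instead of $t\approx5.41$, which lowers the leading term by about $17\%$.

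Theorem~\ref{t:bernstein} does not replace the general matrix Bernstein inequality, which is stronger when $\|\Esp ZZ^T\|_2$ and $\|\Esp Z^TZ\|_2$ are much smaller than $\Esp\|Z\|_F^2$. The Hankel bounds use a single estimate for these three quantities, which is why the elementary argument recovers them in full.

\end{document}
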